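# The price of order preservation for marginal effects in additive quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

An estimate is called order preserving if it cannot decrease when a response is increased. Marginal integration estimates of quantile effects have this property if they are built from non-negative kernels. We determine, up to logarithmic factors, the best rate at which any order preserving procedure can estimate a marginal effect. The covariates are uniformly distributed, and the conditional quantile is twice differentiable in the level and in the covariate of interest. In the remaining covariates, the quantile and its (positive) derivative with respect to the level have Hölder smoothness $q$ and interactions of order at most $r$. The minimax exponent is
$$\min\Big\{\frac25,\ \frac{10q}{14q+5r}\Big\}.$$
It is attained by a theoretical estimate whose curves also do not cross. The lower bound already holds in a location model, where for $q<5r/11$ a non-crossing estimate that is not order preserving is polynomially faster.

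Keywords and Phrases: conditional quantiles, additive models, order preserving estimates, minimax lower bounds

## 1 Introduction

A conditional quantile $Q(\alpha|\mathbf x)$ with a $d$-dimensional predictor is hard to estimate and hard to display. It is therefore common to report its marginal effects $q_k(\alpha|x_k)$, which are obtained by averaging over all covariates but one [see Linton and Nielsen (1995) for the conditional mean]. In the additive model
$$Q(\alpha|\mathbf x)=\sum_{k=1}^dQ_k(\alpha|x_k)+c(\alpha)\tag{1.1}$$
they determine the whole surface. Estimates with a one-dimensional rate of convergence have been given by De Gooijer and Zerom (2003), Horowitz and Lee (2005), Lee, Mammen and Park (2010) and Cheng, De Gooijer and Zerom (2011), among others.

The present paper starts from an observation of Dette and Scheder (2007). The marginal effects of De Gooijer and Zerom (2003) do not cross, because they use non-negative weights. For $d\ge5$, however, their theory needs kernels with negative values. Dette and Scheder (2007) accept such kernels and restore monotonicity in $\alpha$ by a rearrangement [see also Dette and Volgushev (2008) and Chernozhukov, Fernández-Val and Galichon (2010)]. Non-negative weights give a second kind of monotonicity, which the rearrangement does not guarantee: if some responses are increased, no estimated quantile effect goes down. Following Hall and Müller (2003), we call this *order preservation*. We ask whether it has to be given up, or whether the restriction $d<5$ belongs only to one construction.

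The closest earlier results concern estimation at a point. Hall and Müller (2003) note that a linear smoother is order preserving exactly when its weights are non-negative, and study the consequences for conditional distributions and quantiles. Hong, Huang and Li (2026) show that a class of procedures with non-negative, covariate-based weights cannot improve on the rate of second order local methods. Such bounds do not settle the question for a marginal effect, where local errors can cancel. They also do not cover general nonlinear estimates. To our knowledge, the minimax rate under order preservation has not been determined for this problem.

We determine it, up to logarithms, for a uniform design under the smoothness conditions (2.3)–(2.5) below. Suppose the covariates not of interest enter with smoothness $q$ and interaction order $r$. Then the rate $n^{-2/5}$ is compatible with order preservation if $q>5r/11$, and incompatible with it if $q<5r/11$. For twice differentiable additive models there is thus no restriction on the fixed dimension $d$. Without additivity, and with $q=2$, the rate is attainable if and only if $d\le5$.

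Section 2 describes the estimates and the models. The main results are stated in Section 3 and illustrated in Section 4. The proofs are given in Section 5.

## 2 Order preservation and marginal integration

Let $(\mathbf X_1,Y_1),\dots,(\mathbf X_n,Y_n)$ be independent with a common law $P$ that has a Lebesgue density. We write $\mathbf X_i=(X_{i1},Z_i)$ and assume throughout that $\mathbf X_i$ is uniform on $[0,1]^d$, where $d\ge2$. Fix $x_1\in(0,1)$ and $\alpha_0\in(0,1/2)$. For $\alpha\in\mathcal A=[\alpha_0,1-\alpha_0]$ the first marginal effect is
$$q_1(\alpha|x_1)=\int_{[0,1]^{d-1}}Q(\alpha|x_1,z)\,dz.\tag{2.1}$$
In model (1.1) with centred components it equals $Q_1(\alpha|x_1)+c(\alpha)$.

An estimate is a Lebesgue measurable function $T(\mathbb X,y)$ of the design $\mathbb X=(\mathbf X_1,\dots,\mathbf X_n)$ and the vector of responses. It is *order preserving* if, for every design,
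$$y_i\le\tilde y_i\quad(i=1,\dots,n)\qquad\Longrightarrow\qquad T(\mathbb X,y)\le T(\mathbb X,\tilde y).\tag{2.2}$$
A family of estimates indexed by $\alpha$ is *non-crossing* if it is non-decreasing in $\alpha$ for every sample.

To see the scope of (2.2), consider an estimate of the conditional distribution function $F(y|\mathbf x)$ of the form
$$\hat F(y|\mathbf x)=S_{\mathbf x}\big(I\{Y_1\le y\},\dots,I\{Y_n\le y\}\big).$$
The smoother $S_{\mathbf x}$ may be nonlinear and may depend on the design, but not on $y$. Any two ordered vectors in $\{0,1\}^n$ arise from one sample at two thresholds. Hence $\hat F(\cdot|\mathbf x)$ is non-decreasing for all samples if and only if $S_{\mathbf x}$ is non-decreasing. In that case, raising a response lowers $\hat F$ and raises its generalized inverse. So every smoother of the indicators that needs no monotonization gives order preserving marginal effects. Examples are the estimates of De Gooijer and Zerom (2003) and Dette and Scheder (2007) with non-negative kernel weights, provided that their tuning does not depend on the responses.

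We now specify the models. Let $q>0$ and $r\in\{1,\dots,d-1\}$, and let $Q'$ denote the derivative with respect to the level. The class $\mathcal P(q,r)$ consists of the laws that satisfy the following conditions for $\beta\in[\alpha_0/2,1-\alpha_0/2]$ and $t\in[0,1]$.

(2.3) For each $z$, the function $(\beta,t)\mapsto Q(\beta|t,z)$ is twice continuously differentiable. It is bounded by $L$ together with its derivatives up to order two, and $Q'\ge1/L$.

(2.4) The functions $Q(\beta|t,\cdot)$ and $Q'(\beta|t,\cdot)$ have Hölder norm of order $q$ at most $L$.

(2.5) The function $Q(\beta|t,\cdot)$ is a sum of continuous functions, each depending on at most $r$ coordinates of $z$.

The norm in (2.4) bounds the derivatives up to order $\lceil q\rceil-1$, and the Hölder constants of exponent $q-\lceil q\rceil+1$ of the highest ones. The constant $L\ge1$ is fixed and sufficiently large in terms of $\alpha_0$. Model (1.1) satisfies (2.5) with $r=1$, while for $r=d-1$ this condition is void.

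Finally, $\mathcal L(q,r)$ denotes the set of laws in $\mathcal P(q,r)$ that satisfy $E[Y^2]\le L$ and follow a location model
$$Y=m_1(X_1)+m(Z)+\varepsilon,\qquad\int m=0,\tag{2.6}$$
with $\varepsilon$ independent of the covariates.

## 3 Minimax properties

Define
$$\gamma=\frac{10q}{14q+5r},$$
and note that $\gamma>2/5$ if and only if $q>5r/11$. Our first result is a lower bound for all order preserving estimates.

**Theorem 3.1.** *For every $\alpha\in\mathcal A$,*
$$\liminf_{n\to\infty}\ \inf_T\ \sup_{P\in\mathcal L(q,r)}P\Big(|T-q_1(\alpha|x_1)|\ge n^{-\gamma}(\log n)^{-3}\Big)\ge\frac12,$$
*where the infimum is taken over all estimates satisfying (2.2).*

The second result shows that the exponent is sharp, even in the larger, heteroscedastic class.

**Theorem 3.2.** *There is a non-crossing family of order preserving estimates $\hat q_1(\alpha|x_1)$, $\alpha\in\mathcal A$, such that for all large $n$*
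$$\sup_{\alpha\in\mathcal A}\ \sup_{P\in\mathcal P(q,r)}E\big|\hat q_1(\alpha|x_1)-q_1(\alpha|x_1)\big|\le C\max\Big\{n^{-2/5},\Big(\frac{\log^3n}{n}\Big)^{\gamma}\Big\}.$$
*The constant $C$ depends only on $d,q,r,L,\alpha_0$ and $x_1$.*

No estimate of any kind improves on the order $n^{-2/5}$ [see Stone (1980)]. This follows from (2.6) with $m=0$ and normal errors, by comparing $m_1=0$ with a smooth bump of width $n^{-1/5}$ and height of order $n^{-2/5}$. Consequently, over any class between $\mathcal L(q,r)$ and $\mathcal P(q,r)$, the minimax absolute error $\mathcal R_n$ of order preserving estimates satisfies
$$c\big\{n^{-2/5}+n^{-\gamma}(\log n)^{-3}\big\}\le\mathcal R_n\le C\big\{n^{-2/5}+n^{-\gamma}(\log n)^3\big\}.\tag{3.1}$$

The following standard residual construction shows that the term $n^{-\gamma}$ is caused by (2.2). It is due neither to a lack of information nor to the non-crossing requirement.

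**Proposition 3.3.** *There is a non-crossing family of estimates whose error, for each $\alpha\in\mathcal A$ and uniformly over $\mathcal L(q,r)$, is*
$$O_p\big(n^{-2/5}+n^{-10q/(10q+5r)}\big).$$

**Remark 3.1.** The exponent has the following informal explanation. Suppose that the nuisance function is resolved on cells of side $1/J$, each containing $\kappa=n/J^r$ observations, and that an error $\delta$ is sought.

The bias confines most of the weight to observations within $\sqrt\delta$ of $x_1$ and of the quantile. There are $\kappa\delta$ of these per cell. A pilot estimate of accuracy $\sqrt\delta$ is also needed, and it requires a broader window of width $b$ with $\kappa b\delta\approx1$. The final estimate depends on the pilot through random coefficients of size $(\kappa\delta)^{-1/2}$ and of either sign. Making these coefficients non-negative costs a bias of $b^2(\kappa\delta)^{-1/2}$. Equating this to $\delta$ gives $\delta=\kappa^{-5/7}$, and the balance $\delta=J^{-2q}$ then gives $\delta=n^{-\gamma}$.

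**Remark 3.2.** Several familiar ideas enter the proofs. The lower bound compares two mixtures, as in the method of fuzzy hypotheses [see Tsybakov (2009), Chap. 2]. It uses interpolation and integration by parts, as do proofs of Gaussian comparison inequalities. Here, however, the two mixtures are easy to tell apart. We show instead that the mixture with the *smaller* marginal effect has, up to a negligible error, stochastically *larger* responses.

The upper bound uses sample splitting, a one-step correction and smoothed indicators [see Horowitz (1998)]. It takes an envelope over the models compatible with the data, in the spirit of Donoho (1988). Its main new step is the comparison in Lemma 5.2.

**Remark 3.3.** The estimate in Theorem 3.2 is defined by an optimization over the model class and uses $q$, $r$ and $L$. It establishes what is attainable and is not proposed for computation. We do not derive its limit distribution, and we do not treat non-uniform designs. For $q\le5r/11$ a logarithmic gap remains in (3.1).

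## 4 Examples

**Example 4.1** Consider the additive model (1.1) under (2.3) and (2.4). This class lies between $\mathcal L(q,1)$ and $\mathcal P(q,1)$. For $q>5/11$, the rate $n^{-2/5}$ is attained in every fixed dimension by an estimate that is both non-crossing and order preserving. For $q<5/11$, no order preserving estimate attains it, even if $d=2$. At $q=1/3$, for instance, the best order preserving exponent in the location model is $10/29$, whereas Proposition 3.3 gives $2/5$.

**Example 4.2** The marginal effect (2.1) is meaningful without additivity, which corresponds to $r=d-1$. The threshold is then $q=5(d-1)/11$. For comparison, with a bandwidth of order $n^{-1/5}$ in the first coordinate, conditions (3.11)–(3.13) of Dette and Scheder (2007) require $2q+1>5(d-1)$. Their smoothness assumptions are placed on $F$ rather than on $Q$, and they allow more general designs.

For $q=2$ we obtain the following exponents over $\mathcal L(2,d-1)$. The first row also holds over $\mathcal P(2,d-1)$.

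| | $d\le5$ | $d=6$ | $d=7$ | $d\ge8$ |
|---|---|---|---|---|
| best order preserving estimate | $2/5$ | $20/53$ | $10/29$ | $20/(5d+23)$ |
| estimate of Proposition 3.3 | $2/5$ | $2/5$ | $2/5$ | $20/(5d+15)$ |

Thus for $d\ge6$ no choice of non-negative, design-dependent weights gives the one-dimensional rate over these classes.

**Example 4.3** Smooth additive components do not remove the obstruction if the dimension grows. Let $d=\lfloor n^a\rfloor$ with $11/25<a<1$. Consider (2.6) with $m(z)=\sum_km_k(z_k)$, where each $m_k$ is a sinusoid of period one and amplitude at most one. Let $m_1$ and the error law range over those used in (5.2) below.

Steps 1–3 of the proof of Theorem 3.1 apply with
$$\varphi(z)=(d-1)^{-1/2}(\cos2\pi z_k,\ \sin2\pi z_k)_{k},\qquad D=2(d-1).$$
The amplitudes are at most $|\theta|/\sqrt{d-1}=o_p(1)$. Hence, in one of these models, any given order preserving estimate has error at least $c\{d/(n\log n)\}^{5/7}$ with probability at least $1/2-o(1)$. This is polynomially larger than $n^{-2/5}$.

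## 5 Appendix: proofs

Throughout, $u_i=X_{i1}-x_1$ and $n$ is sufficiently large. The constants $c,C>0$ may change from line to line. They, and all $O$- and $o$-terms, are uniform over the laws and levels considered. Norms and integrals without further specification refer to Lebesgue measure on $[0,1]^{d-1}$.

### Proof of Theorem 3.1

*Step 1: a path of models.* Let $\varphi:[0,1]^{d-1}\to\mathbb R^D$ satisfy
$$|\varphi(z)|=1,\qquad\int\varphi=0,\qquad\int\varphi\varphi^T=D^{-1}I_D.\tag{5.1}$$
Assume that $\kappa=n\log n/D$ is at least a fixed positive power of $n$. The function $\varphi$ will be chosen in Step 4. With a small constant $c_*>0$, put
$$\delta=c_*\kappa^{-5/7},\qquad h=\delta^{1/2},\qquad b=\kappa^{-2/7},\qquad\sigma^2=\kappa^{-5/7}\log n.$$
Note that $h\le b\le1$.

Let $\theta\sim\mathcal N(0,\sigma^2I_D)$ and $m_\theta=\theta^T\varphi$. Let $\varepsilon_1,\dots,\varepsilon_n$ be normal with variance one and $\alpha$-quantile zero. All these variables are independent of each other and of the design. With $\varrho(x)=x^2/(1+x^2)$, define for $t\in[0,1]$
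$$Y_i(t)=m_\theta(Z_i)+t\big(u_i^2-\delta/20\big)+e_i,\qquad e_i=\varepsilon_i+t\varrho(\varepsilon_i).\tag{5.2}$$

Since $|\varrho'|\le2/3$, the map $x\mapsto x+t\varrho(x)$ is an increasing diffeomorphism that fixes zero. For every $\theta$, the marginal effect in (5.2) is therefore $-t\delta/20$. The density $f_t$ of $e_i$ is smooth, positive and uniformly bounded. Its score $\ell=f_t'/f_t$ satisfies $E\ell(e_i)=0$ and $|\ell(e_i)|\le C(1+|\varepsilon_i|)$.

Let $T$ be order preserving. For a fixed design, let $\Phi$ be the convolution of $y\mapsto I\{T(\mathbb X,y)>-\delta/40\}$ with the $\mathcal N(0,n^{-4}I_n)$ density. Then $\Phi$ is smooth with bounded derivatives, and (2.2) gives $0\le\partial_j\Phi\le n^2$. Because $\int|f_t'|\le C$,
$$\big|E\Phi(Y(t))-\Pr\big(T(\mathbb X,Y(t))>-\delta/40\big)\big|\le C/n.\tag{5.3}$$
Write $\Phi_j$ and $\Phi_{ij}$ for the partial derivatives evaluated at $Y(t)$. Then
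$$\frac d{dt}E\Phi(Y(t))=E\sum_{j=1}^n\big\{u_j^2+\varrho(\varepsilon_j)-\delta/20\big\}\Phi_j.\tag{5.4}$$
A coefficient in this sum is negative only if $u_j$ and $\varepsilon_j$ are both small. We remove this deficit by adding a term with expectation zero.

*Step 2: an identity.* Fix a smooth, compactly supported function $R_0$ with $R_0'=1$ on $[-1,1]$ and $R_0'\ge-1$ everywhere. Put $R(e)=\delta hR_0(e/h)/10$. If $|e_i|>h$, then $|\varepsilon_i|>h/2$ and $\varrho(\varepsilon_i)\ge\delta/5$. Thus, in all cases,
$$\varrho(\varepsilon_i)+R'(e_i)\ge\delta/10.\tag{5.5}$$

Fix $t$ and condition on the design. Let $I_w=\{i:|u_i|\le w\}$ and $\Gamma_{ij}=\varphi(Z_i)^T\varphi(Z_j)$. For $i\in I_h$, consider the directional derivative
$$\mathcal D_i=\varphi(Z_i)^T\nabla_\theta-\sum_{j\in I_b}\Gamma_{ij}\frac{\partial}{\partial e_j},$$
acting on functions of $(\theta,e_1,\dots,e_n)$. It satisfies $\mathcal D_ie_i=-1$ and $\mathcal D_iY_j(t)=\Gamma_{ij}I\{j\notin I_b\}$. For bounded smooth $W$ with bounded derivatives, integration by parts gives $E[\mathcal D_iW]=E[WS_i]$, where
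$$S_i=\frac{m_\theta(Z_i)}{\sigma^2}+\sum_{j\in I_b}\Gamma_{ij}\ell(e_j).$$
For $W=R(e_i)\Phi_i$ this reads
$$E\big[\{R'(e_i)+R(e_i)S_i\}\Phi_i\big]=\sum_{j\notin I_b}\Gamma_{ij}E[R(e_i)\Phi_{ij}].$$
A second integration by parts, with respect to $e_i$, gives
$$E[R(e_i)\Phi_{ij}]=-E[(R'+R\ell)(e_i)\Phi_j].$$
Summing over $i\in I_h$, we obtain $E\sum_jw_j\Phi_j=0$, where
$$w_j=\begin{cases}R'(e_j)+R(e_j)S_j,&j\in I_h,\\[2pt]0,&j\in I_b\setminus I_h,\\[2pt]\sum_{i\in I_h}\Gamma_{ij}(R'+R\ell)(e_i),&j\notin I_b.\end{cases}$$
Therefore (5.4) equals $E\sum_jv_j\Phi_j$, with $v_j=u_j^2+\varrho(\varepsilon_j)-\delta/20+w_j$.

*Step 3: the sign of the coefficients.* The design is now random again. By (5.1), $|\Gamma_{ij}|\le1$, and $E[\Gamma_{ij}^2|Z_i]=1/D$ for $j\ne i$.

Given $\mathbf X_i$, the variables $I\{j\in I_b\}\Gamma_{ij}\ell(e_j)$, $j\ne i$, are independent and centred. Their $k$th absolute moments are at most $k!\,C^kb/D$ for $k\ge2$.

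Given $\mathbf X_j$, the variables $I\{i\in I_h\}\Gamma_{ij}(R'+R\ell)(e_i)$, $i\ne j$, are independent. They are centred because $\int(Rf_t)'=0$. They are bounded by $C\delta$ and vanish unless $|u_i|\le h$ and $|e_i|\le Ch$. Their variances are thus at most $C\delta^3/D$.

Bernstein's inequality and normal tail bounds now show that, outside an event of probability at most $n^{-10}$,
$$\max_{i\in I_h}|S_i|\le C\Big(\frac{\sqrt{\log n}}\sigma+\sqrt{\kappa b}+\log n\Big)\le C\kappa^{5/14},$$
$$\max_{j\notin I_b}|w_j|\le C\delta\big(\sqrt{\kappa\delta}+\log n\big)\le Cc_*b^2.$$
Here $C$ does not depend on $c_*$ or $t$. The first bound gives $|R(e_i)S_i|\le C\sqrt{c_*}\,\delta$. Choose $c_*$ so small that this is at most $\delta/20$ and the second bound is at most $b^2/2$.

Then $v_j\ge0$ for every $j$. For $j\in I_h$ this follows from (5.5), for $j\in I_b\setminus I_h$ from $u_j^2>\delta$, and for $j\notin I_b$ from $u_j^2>b^2\ge\delta$.

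The moment bounds above also give $Ev_j^2\le C$. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $Cn\cdot n^2\cdot n^{-5}$ in absolute value. Hence (5.4) is at least $-Cn^{-2}$ for all $t$. Integrating over $t$ and using (5.3), we find
$$\Pr\big(T(\mathbb X,Y(0))\le-\delta/40\big)+\Pr\big(T(\mathbb X,Y(1))>-\delta/40\big)\ge1-C/n.\tag{5.6}$$
On each of these two events the error of $T$ is at least $\delta/40$.

*Step 4: the choice of $\varphi$.* Let $J=\lfloor(n^5/\log^{10}n)^{1/(14q+5r)}\rfloor$, and let $z_{(r)}$ consist of the first $r$ coordinates of $z$. The function
$$\varphi(z)=J^{-r/2}\big(\cos(2\pi k^Tz_{(r)}),\ \sin(2\pi k^Tz_{(r)})\big)_{k\in\{1,\dots,J\}^r}$$
satisfies (5.1) with $D=2J^r$, and $\kappa$ grows polynomially.

By Bernstein's inequality for trigonometric polynomials, the Hölder norm of $m_\theta$ is at most $CJ^q\|m_\theta\|_\infty$. For the same reason, $\|m_\theta\|_\infty$ is at most twice the maximum of $|m_\theta|$ over a grid of $CJ^r$ points. With probability tending to one, the Hölder norm is therefore at most
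$$CJ^q\sigma\sqrt{\log n}\le C(\log n)^{-1/14}.$$
For such $\theta$, the law (5.2) belongs to $\mathcal L(q,r)$ for all $t$. Finally, $\delta\ge cn^{-\gamma}(\log n)^{-15/7}$, and the assertion follows from (5.6). □

### Proof of Theorem 3.2

For each law $P$ we define a set of typical samples and, on this set, a statistic close to the marginal effect. Both may depend on $P$. We then show that these statistics are almost ordered whenever the samples are ordered, even for different laws. Their upper envelope will be the estimate.

*Tuning parameters.* Put
$$\delta=\max\{n^{-2/5},(\log^3n/n)^\gamma\},\qquad\tau=\delta^{1/10},\qquad h=\tau^5,\qquad b=\tau^4.$$
Let $J$ be the largest power of two with $D:=J^r\le n\tau^{14}/\log^3n$. Let $J_0$ be the smallest power of two with $J_0\ge J^{2/5}$, and put $D_0=J_0^r$. The number $\tau$ tends to zero polynomially. From $1/\gamma=7/5+r/(2q)$ and $1/n\le\tau^{25}$ we obtain
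$$J^{-q}\le C\tau^5,\quad J_0^{-q}\le C\tau^2,\quad\frac{D\log n}{nb}\le\tau^{10},\quad\frac{D\log n}{nh^2}\le\frac{\tau^4}{\log^2n},\quad\frac{D_0\log n}{nh}\le\tau^{15}.\tag{5.7}$$

*Function spaces.* On $[0,1]$, let $\pi$ be the orthogonal projection onto the piecewise polynomials of degree at most $2\lceil q\rceil$ on $J$ equal intervals. Let $\pi_*$ be the projection onto the constants. In the variables $z$, define
$$\Pi=\sum_{|S|\le r}\ \bigotimes_{k\in S}(\pi-\pi_*)\otimes\bigotimes_{k\notin S}\pi_*.\tag{5.8}$$
This is the orthogonal projection onto a space $V$ that contains the constants and has dimension at most $CD$. Define $\Pi_0$ and $V_0$ in the same way, with $J_0$ intervals and degree $\lceil q\rceil$. Both projections, and all their summands, have norm at most a constant $C_\Pi\ge1$ on $L^1$ and on $L^\infty$.

Regard each summand of $v=\Pi v$ in (5.8) as a function of exactly $r$ coordinates, and expand it in Legendre polynomials on the cells of the grid. This gives a linear representation
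$$v=\sum_jc_j(v)B_j,\qquad\max_j|c_j(v)|\le C\|v\|_\infty,\qquad\sum_j|c_j(v)|\le CD\|v\|_1\qquad(v\in V).\tag{5.9}$$
There are at most $CD$ functions $B_j$. Each is bounded by one and supported on a set of measure $1/D$, and each point lies in at most $C$ of the supports.

For $P\in\mathcal P(q,r)$ and $\alpha\in\mathcal A$, write
$$g=Q(\alpha|x_1,\cdot),\qquad s=Q'(\alpha|x_1,\cdot),\qquad s_0=\Pi_0s.$$
By (2.5), the terms with $|S|>r$ omitted from (5.8) annihilate $g$. Taking difference quotients in $\alpha$ shows that they also annihilate $s$. On these two functions $\Pi$ therefore agrees with the full tensor product $\pi^{\otimes(d-1)}$, and the same argument applies to $\Pi_0$. Hence (2.4) and (5.7) yield
$$\|\Pi g-g\|_\infty+\|\Pi s-s\|_\infty\le C\tau^5,\qquad\|s_0-s\|_\infty\le C\tau^2.\tag{5.10}$$
Moreover,
$$\Big|\int\frac ps(\Pi g-g)\Big|\le C\tau^{10}\|p\|_\infty\qquad(p\in V_0).\tag{5.11}$$
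To see this, replace $1/s$ by its Taylor polynomial on each cube of side $1/J$, with error $O(\tau^5)$. The product of this polynomial with $p$ is in the range of $\pi^{\otimes(d-1)}$, and so it is orthogonal to $\Pi g-g$.

*Empirical processes.* We may assume that $n$ is even. Split the sample into two halves $\mathcal I_b$ and $\mathcal I_h$. Let $\psi$ be the distribution function of the uniform law on $[-1,1]$. For $w\in\{h,b\}$ and bounded functions $v,f$ of $z$, put
$$\Psi_w(v,f)=\frac1{nw}\sum_{i\in\mathcal I_w}I\{|u_i|\le w\}\,v(Z_i)\Big\{\psi\Big(\frac{f(Z_i)-Y_i}w\Big)-\alpha\Big\}.$$
This expression is linear in $v$. For $v\ge0$ it is non-increasing in every response.

Its expectation for fixed $v$ and $f$ is $\int vM_w(f)$, where
$$M_w(f)(z)=\frac1{4w^2}\int_{-w}^w\int_{-w}^wF(f(z)+y\,|\,x_1+u,z)\,dy\,du-\alpha.$$
We write $N_w(v,f)=\Psi_w(v,f)-\int vM_w(f)$.

By (2.3) and the implicit function theorem, there is a $c_0\in(0,1)$ with the following property. On the set $|y-g(z)|\le2c_0$, $|u|\le c_0$, the function $F(y|x_1+u,z)$ has bounded derivatives up to order two in $(y,u)$, and its derivative in $y$ lies in $[1/L,L]$. A Taylor expansion and the symmetry of the window give, pointwise in $z$,
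$$M_w(f)=\frac{f-g}s+O\big((f-g)^2+w^2\big).\tag{5.12}$$
This holds for all $f$, because $M_w$ is bounded.

We use Bernstein's inequality in the following form. Suppose that $|\chi|\le\mu$, and that $E[\chi^2(Z_i,Y_i)|u_i]\le\nu$ for $|u_i|\le w$. Then $(nw)^{-1}\sum_{i\in\mathcal I_w}I\{|u_i|\le w\}\chi(Z_i,Y_i)$ differs from its mean by at most
$$C\Big\{\Big(\frac{\nu\Lambda}{nw}\Big)^{1/2}+\frac{\mu\Lambda}{nw}\Big\}\tag{5.13}$$
with probability at least $1-2e^{-\Lambda}$.

If $f_1$ and $f_2$ are uniformly within $c_0$ of $g$, the corresponding values of $\psi$ differ by at most $\min(1,|f_1-f_2|/w)$. Their conditional mean absolute difference is at most $L|f_1-f_2|$. For such a difference we may therefore take $\nu=L\omega_w(f_1-f_2)$, where
$$\omega_w(f)=\int|f|\min(1,|f|/w).$$

*Typical samples.* Define $a\in V$, the pilot $A$ and the number $\zeta$ by
$$\int av=-N_b(v\,\Pi s,\Pi g)\quad(v\in V),\qquad A=\Pi g+a,\qquad\zeta=N_h(s_0,A).$$
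The pilot depends only on the half $\mathcal I_b$. Put $C_1=4C_\Pi L$ and
$$\begin{aligned}\mathcal V&=\{v_1(v_2)_+:\ v_1,v_2\in V,\ \|v_1\|_\infty,\|v_2\|_\infty\le C_1\},\\\mathcal S&=\{p\in V_0:\ \|p\|_\infty\le C_1,\ \|p-s_0\|_2\le\tau^3\},\\\mathcal U&=\{U\in V:\ \|U\|_\infty\le c_1,\ \|U\|_1\le C_2\tau^8\}.\end{aligned}$$
Here $c_1>0$ is so small that, in (5.9), every $U\in\mathcal U$ satisfies $\max_j|c_j(U)|<1$ and $\sum_j|c_j(U)B_j|\le c_0/2$.

The constant $C_2$ and a further constant $K$ are fixed in the proof of Lemma 5.2. Neither depends on the constant in (5.17) below, and the constants in (5.14)–(5.16) do not depend on them.

**Lemma 5.1.** *With probability at least $1-n^{-3}$, the following statements hold simultaneously.*

*For all $v\in\mathcal V$ and all $f\in V$ with $\|f\|_\infty\le C_1$,*
$$|N_b(v,f)|\le C(\tau^5\|v\|_2+\tau^{10}).\tag{5.14}$$
*For all $v\in\mathcal V$ and all $f_1,f_2\in V$ uniformly within $c_0$ of $g$,*
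$$|N_b(v,f_1)-N_b(v,f_2)|\le C\big(\tau^5\omega_b(f_1-f_2)^{1/2}+\tau^{10}\big).\tag{5.15}$$
*For all $p\in\mathcal S$,*
$$\|a\|_\infty\le C\tau^5,\qquad\Big|\int a\Big|+\Big|\int\frac psa\Big|\le C\tau^{10},\qquad|\zeta|\le\frac{\tau^9}2.\tag{5.16}$$
*For all $p\in\mathcal S$, $U\in\mathcal U$ and $\vartheta\in\{0,1\}$,*
$$\big|N_h\big(p(1-KU),A+\vartheta U\big)-\zeta\big|\le C\tau^{10}.\tag{5.17}$$

**Proof.** For bounded weights, $N_w$ is Lipschitz in its two arguments with respect to the supremum norm, with constant at most $Cw^{-2}\le Cn$. It is therefore enough to consider nets of mesh $n^{-3}$. For bounded subsets of $V$ and $V_0$, such nets have at most $\exp(CD\log n)$ and $\exp(CD_0\log n)$ elements, respectively. Thus (5.14) and (5.15) follow from (5.7) and (5.13) with $\Lambda=CD\log n$.

Next take $\Lambda=C\log n$. Then (5.13) gives $\max_j|N_b(B_j\Pi s,\Pi g)|\le C\tau^5/D$. By (5.9),
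$$\|a\|_\infty=\sup_{\|v\|_1\le1}\int a\,\Pi v\le C\tau^5.$$
For a fixed bounded function $v$, we have $\int av=-N_b(\Pi v\,\Pi s,\Pi g)$. This is $O((\log n/(nb))^{1/2})=O(\tau^{10})$, which covers $v=1$ and $v=s_0/s$. Conditionally on the half $\mathcal I_b$, the same inequality gives $|\zeta|\le C\tau^{10}\sqrt{\log n}$.

For the differences $p-s_0$ with $p\in\mathcal S$, use (5.13) with $\nu=C\tau^6$, $\mu=C$ and $\Lambda=CD_0\log n$. This yields
$$\Big|\int\frac{p-s_0}s\,a\Big|+|N_h(p-s_0,A)|\le C(\tau^{21/2}+\tau^{15}).$$
Hence (5.16) holds, and so does (5.17) for $U=0$.

For general $U$ we use chaining. Condition on the half $\mathcal I_b$, with $\|a\|_\infty\le C\tau^5$. Let $U^{(l)}$ be obtained by rounding the coefficients $c_j(U)$ towards zero to multiples of $t=2^{-l}$, for $0\le l\le\lceil3\log_2n\rceil$. Then $U^{(0)}=0$, and the last approximation is within $Cn^{-3}$ of $U$. All functions $A+U^{(l)}$ are within $c_0$ of $g$.

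By (5.9), at most $CD\tau^8/t$ rounded coefficients are non-zero at level $l$. They determine the coefficients at level $l-1$. Consequently, there are at most $\exp(CD\tau^8t^{-1}\log n)$ pairs $(U^{(l)},U^{(l-1)})$, and
$$\|U^{(l)}-U^{(l-1)}\|_\infty\le Ct,\qquad\|U^{(l)}-U^{(l-1)}\|_1\le C\tau^8.$$
For the corresponding increment of $N_h(p(1-KU),A+\vartheta U)$, with $p$ in a net, we can apply (5.13) with
$$\mu=C\min(1,t/h),\qquad\nu=C\tau^8\mu,\qquad\Lambda=C(D\tau^8/t+D_0)\log n.$$
By (5.7),
$$\frac{\mu\Lambda}{nh}\le C\Big(\tau^8\frac{D\log n}{nh^2}+\frac{D_0\log n}{nh}\Big)\le\frac{C\tau^{12}}{\log^2n}.$$
Each increment is therefore at most $C\tau^{10}/\log n$, and summation over $l$ proves (5.17). If the constants in the choices of $\Lambda$ are large enough, the exceptional probabilities add up to at most $n^{-3}$. □

Let $\mathcal G_{P,\alpha}$ be the set of samples that satisfy (5.14)–(5.17). It is a Borel set, because the inequalities are continuous in their finite-dimensional parameters. Define
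$$\Theta_{P,\alpha}=\int g-\zeta=q_1(\alpha|x_1)-\zeta.$$

**Lemma 5.2.** *Let $P,\tilde P\in\mathcal P(q,r)$. If $(\mathbb X,y)\in\mathcal G_{P,\alpha}$, $(\mathbb X,\tilde y)\in\mathcal G_{\tilde P,\alpha}$ and $y\le\tilde y$ coordinatewise, then*
$$\Theta_{P,\alpha}(\mathbb X,y)\le\Theta_{\tilde P,\alpha}(\mathbb X,\tilde y)+C\tau^{10}.$$

**Proof.** A tilde marks the quantities that belong to $\tilde P$ and $\tilde y$. Put $\Delta=\tilde g-g$ and $k=\tilde s-s$. If $\int\Delta>\tau^9$, the assertion follows from (5.16). We therefore assume that $\int\Delta\le\tau^9$. The order of the samples enters only through the inequality
$$\tilde\Psi_w(v,f)\le\Psi_w(v,f)\qquad(v\ge0),\tag{5.18}$$
which we apply four times.

*Step 1: $\|\Delta\|_\infty=o(1)$.* Take $w=b$, $f=\Pi g$ and $v=(-\Pi\Delta)_+$. The right-hand side of (5.18) is $O(\tau^5)$ by (5.10), (5.12) and (5.14).

Where $v>0$, we have $f=\Pi\tilde g+v$. For each $z$, the function $\tilde M_b$ is non-decreasing in its argument, and its slope is at least $1/L$ within distance $c_0$ of $\tilde g(z)$. Since $v$ is bounded, $\tilde M_b(f)\ge cv-C\tau^5$ wherever $v>0$. By (5.14), the left-hand side of (5.18) is at least $c\|v\|_2^2-C\tau^5$.

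It follows that $\|v\|_2=o(1)$, and hence
$$\|\Delta\|_1=\int\Delta+2\int(-\Delta)_+=o(1).$$
The functions $\Delta$ are equicontinuous by (2.4), so $\|\Delta\|_\infty=o(1)$.

*Step 2: $\|k\|_2\le\tau^3$.* Take
$$w=b,\qquad f=\Pi g-\lambda\Pi k,\qquad v=(1-K\Pi\Delta)\Pi\tilde s.$$
The constant $\lambda>0$ is so small that $f$ is within $c_0$ of both $g$ and $\tilde g$. By Step 1, $1/(2L)\le v\le2L$ for large $n$. From (5.12),
$$M_b(f)-\tilde M_b(f)=\frac\Delta{\tilde s}+\frac{(f-g)k}{s\tilde s}+O\big((f-g)^2+\Delta^2+\tau^8\big).$$
We have $f-g=-\lambda k+O(\tau^5)$ and $v/\tilde s=1-K\Delta+O(\tau^5)$. Thus, with a constant $C_3$ that does not depend on $\lambda$ or $K$,
$$v\{M_b(f)-\tilde M_b(f)\}\le\Delta-(K-C_3)\Delta^2-\Big(\frac\lambda{2L^3}-C_3\lambda^2\Big)k^2+C\big(\tau^5|\Delta|+\tau^5|k|+\tau^8\big).$$
Choose $K\ge C_3+1$, and choose $\lambda$ so small that the coefficient in brackets is positive. Put $\rho=\|\Delta\|_2+\|k\|_2$, which is bounded. The integral of the last display is at most $-c\rho^2+C(\tau^5\rho+\tau^8)$.

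For the centred part, write
$$N_b(v,f)=-\int a+N_b(v-\Pi s,\Pi g)+\{N_b(v,f)-N_b(v,\Pi g)\}.$$
Here $v-\Pi s=\Pi k-K\,\Pi\Delta\,\Pi\tilde s$ is a sum of two elements of $\mathcal V$ whose $L^2$-norms are $O(\rho)$. Also, $\omega_b(f-\Pi g)\le C\rho$. Thus (5.14)–(5.16) give
$$|N_b(v,f)|\le C(\tau^5\rho^{1/2}+\tau^{10}).$$
The same bound holds for $\tilde N_b(v,f)$, since $v-\Pi\tilde s=-K\,\Pi\Delta\,\Pi\tilde s$ and $\|f-\Pi\tilde g\|_1\le C\rho$.

Now (5.18) implies $\rho^2\le C(\tau^5\rho^{1/2}+\tau^8)$. Hence $\rho\le C\tau^{10/3}\le\tau^3$. In particular, $s_0$ belongs to both $\mathcal S$ and $\tilde{\mathcal S}$.

*Step 3: the two pilots almost coincide.* Put $U=\tilde A-A\in V$. By Step 1 and (5.16),
$$\|U\|_\infty=o(1),\qquad\int U=\int\Delta+O(\tau^{10}).\tag{5.19}$$
We show that $\|U\|_1=O(\tau^8)$, although each pilot is only known to be within $O(\tau^5)$ of its own quantile function.

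Let $v,f\in V$ with $\|v\|_\infty\le C_1$ and $\|f-g\|_\infty\le c_0$. By (5.10), (5.12) and (5.16),
$$\int v\,\Pi s\,M_b(f)=\int v(f-\Pi g)+O\big(\|f-A\|_2^2+\tau^8\big).$$
Apply (5.15) first to the pair $(f,A)$ and then to the pair $(A,\Pi g)$. Since $\omega_b(a)\le C\tau^6$, we get
$$N_b(v\,\Pi s,f)=-\int av+O\big(\tau^5\|f-A\|_1^{1/2}+\tau^8\big).$$
Adding the two expansions and using $\tau^5x^{1/2}\le\tau^2x+\tau^8$ gives
$$\Psi_b(v\,\Pi s,f)=\int v(f-A)+O\big(\|f-A\|_2^2+\tau^2\|f-A\|_1+\tau^8\big).\tag{5.20}$$

Now choose $v=C_\Pi-\Pi(\operatorname{sign}U)$. This function lies in $V$ and satisfies $0\le v\le2C_\Pi$. The version of (5.20) for $\tilde P$ gives $\tilde\Psi_b(v\,\Pi\tilde s,\tilde A)=O(\tau^8)$. By (5.12), (5.14) and Step 2, we also have $\tilde\Psi_b(v\,\Pi k,\tilde A)=O(\tau^8)$. Subtracting, and then using (5.18) and (5.20), we obtain
$$-C\tau^8\le\tilde\Psi_b(v\,\Pi s,\tilde A)\le\Psi_b(v\,\Pi s,\tilde A)\le\int vU+o(1)\|U\|_1+C\tau^8.$$
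Since $U\in V$, we have $\int vU=C_\Pi\int U-\|U\|_1$. Together with (5.19), this proves $\|U\|_1\le C_2\tau^8$ for a suitable $C_2$. Thus $U\in\mathcal U$.

*Step 4: the narrow window.* Take $w=h$, $f=\tilde A=A+U$ and $v=s_0(1-KU)$. For large $n$ we have $0\le v\le2L$. Because $s_0\in\mathcal S\cap\tilde{\mathcal S}$, (5.11) and (5.16) show that
$$\Big|\int\frac{s_0}s(A-g)\Big|+\Big|\int\frac{s_0}{\tilde s}(\tilde A-\tilde g)\Big|\le C\tau^{10}.$$
Moreover, $\|U(A-g)\|_1+\|U(\tilde A-\tilde g)\|_1\le C\tau^{13}$. Therefore (5.12) gives $\int v\tilde M_h(f)=O(\tau^{10})$ and
$$\int vM_h(f)\le\int\frac{s_0}sU-K\int\frac{s_0}sU^2+C_4\|U\|_2^2+C\tau^{10}.$$
Here $C_4$ depends only on $L$ and on the constant in (5.12). We fix $K=\max(C_3+1,2C_4)$, so that the two quadratic terms have a non-positive sum. Since $\|s_0/s-1\|_\infty\le C\tau^2$ and $\|U\|_1\le C_2\tau^8$, it follows from (5.19) that
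$$\int vM_h(f)\le\int\Delta+C\tau^{10}.$$

By (5.17) with $\vartheta=1$, we have $N_h(v,f)=\zeta+O(\tau^{10})$. Its version for $\tilde P$, with $\vartheta=0$, gives $\tilde N_h(v,f)=\tilde\zeta+O(\tau^{10})$. So (5.18) becomes
$$\tilde\zeta\le\int\Delta+\zeta+C\tau^{10},$$
which is the assertion. □

*Construction of the estimate.* Equip $\mathcal P(q,r)$ with the total variation distance plus the uniform distance between the marginal effects on $\mathcal A$. This metric space is separable. Choose a countable dense subset $\mathcal P_0$ and define
$$T_\alpha(\mathbb X,y)=\sup\big\{\Theta_{P,\alpha}(\mathbb X,y^0):\ P\in\mathcal P_0,\ y^0\le y,\ (\mathbb X,y^0)\in\mathcal G_{P,\alpha}\big\},$$
truncated to $[-L,L]$, with $\sup\emptyset=-\infty$. The strict upper level sets of this function are countable unions of projections of Borel sets, so it is Lebesgue measurable.

The set in the supremum grows with $y$, and hence $T_\alpha$ is order preserving. For $P\in\mathcal P_0$, the choice $y^0=y$ gives a lower bound and Lemma 5.2 gives an upper bound. Together they show that
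$$|T_\alpha-q_1(\alpha|x_1)|\le|\zeta|+C\delta\qquad\text{on }\mathcal G_{P,\alpha}.\tag{5.21}$$

Finally, let $\beta_j=\alpha_0+j\delta$ for $j\ge0$, and put
$$\hat q_1(\alpha|x_1)=\max_{\beta_j\le\alpha}T_{\beta_j}.$$
This family is non-crossing and order preserving. Let $\beta_{j_*}$ be the last grid point not exceeding $\alpha$, and let $\zeta_j$ be the variable $\zeta$ at level $\beta_{j_*-j}$. The derivative of $q_1(\cdot|x_1)$ lies in $[1/L,L]$. By (5.21), outside an event of probability at most $n^{-2}$,
$$|\hat q_1(\alpha|x_1)-q_1(\alpha|x_1)|\le C\delta+|\zeta_0|+\sum_{j=1}^{j_*}\big(|\zeta_j|-j\delta/L\big)_+.$$
Conditionally on the half $\mathcal I_b$, each $\zeta_j$ is a centred sum of independent variables, and $E\zeta_j^4\le C(nh)^{-2}\le C\delta^4$. Thus $E|\zeta_0|\le C\delta$, and the $j$th term of the sum has expectation at most $C\delta j^{-3}$.

The risk is therefore at most $C\delta$ on $\mathcal P_0$. The estimate is bounded, so for fixed $n$ its risk is continuous in the chosen metric. The bound thus extends to $\mathcal P(q,r)$. □

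### Proof of Proposition 3.3

Use the space $V$ from (5.8), now with $J\asymp n^{1/(2q+r)}$. Let $(\phi_j)$ be an orthonormal basis of its centred elements. Then $\sum_j\phi_j^2\le CJ^r$. Estimate $m$ from the first half of the sample by
$$\hat m=\sum_j\Big\{\frac2n\sum_{i\le n/2}Y_i\phi_j(Z_i)\Big\}\phi_j.$$
We have $\int\hat m=0$ and $E\hat m=\Pi m$, and
$$E\|\hat m-m\|_2^2\le C(J^r/n+J^{-2q})\le Cn^{-2q/(2q+r)}.$$

Take the empirical $\alpha$-quantile of the residuals $Y_i-\hat m(Z_i)$ with $i>n/2$ and $|u_i|\le n^{-1/5}$, or zero if there are none. Since $\hat m$ does not depend on $\alpha$, this family is non-crossing.

Condition on the first half and on the set of selected indices, which has size of order $n^{4/5}$ with probability tending to one. The residuals are then independent with a common distribution function $G$. In model (2.6), $s$ is constant and $g=q_1(\alpha|x_1)+m$. The Taylor expansion used for (5.12), together with $\int(\hat m-m)=0$, gives
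$$G\big(q_1(\alpha|x_1)+t\big)=\alpha+\frac ts+O\big(t^2+n^{-2/5}+\|\hat m-m\|_2^2\big).$$
The empirical distribution function of the residuals differs from $G$ uniformly by $O_p(n^{-2/5})$. Evaluating it at $t=\pm C(n^{-2/5}+n^{-2q/(2q+r)})$, with $C$ large, proves the assertion. □
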